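\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\begin{document}

\title{A simple deterministic parallel algorithm for minimum-cost
integral flows of small value and cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give a short, self-contained proof that a minimum-cost integral flow
of value $k$, in a network with $n$ vertices, integral capacities and
costs in $\{0,\dots,C\}$, can be found by a deterministic CREW PRAM in
$O(\log^2(kCn))$ time with $(kCn)^{O(1)}$ processors. This contains the
theorem of Lingas and Persson, who for polynomially bounded costs use
randomization, $O(k\log(kn)+\log^2(kn))$ time and $2^k(kn)^{O(1)}$
processors. Our algorithm takes any nonzero solution of one linear
system, reads an approximate flow from it, and rounds that flow. The
key step of the proof is that a nonzero polynomial has no more roots
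than its degree.
\end{abstract}

\section{Introduction}

The minimum-cost flow problem asks for the cheapest way to send $k$
units from a source to a sink within given edge capacities
\cite{AMO93}. With capacities written in binary, even maximum flow is
$P$-complete \cite{GSS82}. Fast parallel algorithms are therefore
sought for instances in which the numbers are small.

Lingas and Persson \cite{LP12} treat networks with $n$ vertices,
integral capacities and positive integral costs bounded by a polynomial
in $n$. Their randomized PRAM finds a minimum-cost flow of value $k$,
with error probability exponentially small in $n$, in
$O(k\log(kn)+\log^2(kn))$ time with $2^k(kn)^{O(1)}$ processors. For
$k=O(\log n)$ this is an $RNC^2$ algorithm. Their proof combines a
reduction to vertex-disjoint paths, a cancelling involution on sets of
walks, two dynamic programs, randomized identity testing and the
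isolation lemma.

Here we prove the theorem by counting roots. We give every edge a block
of consecutive integers, its \emph{labels}, whose position is determined
by its cost. For a large prime $p$, we look for polynomials $P_v$ of
bounded degree, one for each vertex, such that
\[
 P_v(j)=p^jP_u(j)\qquad\text{for each label $j$ of each edge $(u,v)$.}
\]
There are more unknowns than equations, so there is a nonzero integral
solution. Divide each $P_v$ by the largest possible power $p^{\pi(v)}$
and reduce it modulo $p$. The labels of $(u,v)$ below $\pi(v)-\pi(u)$
become roots at $u$, and those above become roots at $v$. Regard the
fraction of labels of the first kind as the flow on the edge. The bound
on the number of roots then says that flow is almost conserved at every
vertex. It remains to round, and the potentials $\pi(v)$ certify that
the result is optimal.

For costs in $\{0,\dots,C\}$ we obtain a deterministic CREW PRAM
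algorithm with $O(\log^2(kCn))$ time and $(kCn)^{O(1)}$ processors
(Theorem~\ref{theo:main}). This implies both main results of
\cite{LP12}, Theorems 4 and 5 there.

\par\vskip 3pt\noindent
{\bf Related work.}
The simplest earlier proof that we know of is not that of \cite{LP12}.
One reduces flow to minimum-weight bipartite perfect matching (cf.\
\cite{KUW86,OS93}) and applies the algorithm of Mulmuley, Vazirani and
Vazirani \cite{MVV87}. This already removes the factor $2^k$. Written
out, it consists of the reduction, the isolation lemma, a
non-cancellation argument for the terms of a determinant and its
minors, parallel linear algebra, and repetition with verification to
lower the error. Of these five parts we keep only the linear algebra,
which we also prove. In place of the other four we have the root count
(Lemma~\ref{lem:roots}) and two elementary facts about flows. The proof
has no sum over matchings or walks, no need for a unique optimum, and
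no probability.

Chatterjee, Ghosh, Gurjar, Raj and Thierauf \cite{CGGRT26} recently
showed that bipartite matching is in $NC$, including the search version
with polynomially bounded weights. By the same reduction, membership in
$NC$ for polynomially bounded $k$ and $C$ follows from their work.
Kopparty and Saraf \cite{KS26} simplified the decision criterion. We
owe to these papers the idea of giving each vertex a space of
polynomials so large that small additive losses do not matter. Their
proofs use subspace designs, Wronskians and Hall's theorem, none of
which is needed here. We have not found the above system, or
Lemma~\ref{lem:roots}, in the literature.

The remaining ingredients are known. Costs are placed in exponents in
\cite{MVV87}, and valuations are related to dual potentials in Murota's
combinatorial relaxation \cite{M95}. The labels imitate the usual
representation of a convex cost by parallel edges, and
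Lemma~\ref{lem:opt} is the approximate complementary slackness of
Bertsekas and Tardos; see \cite{AMO93} for both. Lemma~\ref{lem:round}
is rounding along Euler trails, as in Cohen \cite{C95}, adapted to
allow a small imbalance. Lemma~\ref{lem:kernel} follows Csanky
\cite{C76} and Ibarra, Moran and Rosier \cite{IMR80}.

\par\vskip 3pt\noindent
{\bf Organization.}
Section 2 fixes the notation. Sections 3--5 deal with well-connected
networks of unit capacities: Section 3 constructs the approximate flow,
Section 4 shows that its roundings are optimal, and Section 5 computes
one. Section 6 passes to arbitrary networks.

\section{Terminology}

A \emph{network} is a directed graph $(V,E)$ on $n$ vertices, without
loops, with a source $s$, a sink $t\ne s$, nonnegative integral
capacities, and costs $c(e)\in\{0,\dots,C\}$. We assume $k,C\ge1$. The
in-degree of a vertex $v$ is $d(v)$. For $x:E\to\mathbb Z$, put
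\[
 \partial x(v)=\sum_{e\text{ leaving }v}x(e)-\sum_{e\text{ entering }v}x(e).
\]
Let $b(s)=k$, $b(t)=-k$, and $b(v)=0$ for all other $v$. A \emph{flow
of value $k$} is a nonnegative integral function $f$ on $E$ that
respects the capacities and has $\partial f=b$. Its cost is
$c(f)=\sum_e c(e)f(e)$.

Our model is the CREW PRAM with words of logarithmic length. We use
prefix sums, pointer jumping and the following basic arithmetic
\cite{KR90}. Consider integers, integer matrices or univariate integer
polynomials that take at most $r$ bits to write out in full. With
$r^{O(1)}$ processors, we can add $r$ of them, or multiply two, in
$O(\log r)$ time. Hence a balanced tree multiplies $r$ of them in
$O(\log^2r)$ time. Integer division with remainder also takes
$O(\log^2r)$ time.

\section{An approximate flow from a linear system}

Call a network \emph{well connected} if every nonempty proper subset of
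$V$ is left by at least $k+1$ edges. In Sections 3--5, the network is
well connected and has $m$ edges $e_0,\dots,e_{m-1}$, all of capacity
one. Parallel edges are allowed in these sections.

Let $N$ be the least power of two greater than $2m$, and let $M=m^2N$.
The \emph{labels} of $e_i$ are the $N$ consecutive integers starting at
$Mc(e_i)+iN$. The $mN$ labels are distinct, since they are distinct
modulo $M$. Every label $j$ of an edge $e$ satisfies
\begin{equation}\label{eq:label}
 Mc(e)\le j<Mc(e)+mN.
\end{equation}
Let $p$ be the least prime greater than $M(C+1)$. The labels are then
also distinct modulo $p$.

We seek polynomials $P_v$ with $\deg P_v\le N(d(v)+b(v))$ such that
\begin{equation}\label{eq:system}
 P_v(j)=p^jP_u(j)\qquad\text{for each label $j$ of each edge $(u,v)$.}
\end{equation}
The degree bounds are positive, because $d(v)\ge k+1$, and they add up
to $mN$. So (\ref{eq:system}) consists of $mN$ homogeneous linear
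equations in $mN+n$ unknown coefficients. Fix any nonzero integral
solution.

Let $\pi(v)$ be the largest exponent for which $p^{\pi(v)}$ divides all
coefficients of $P_v$, with $\pi(v)=\infty$ if $P_v=0$. For an edge
$e=(u,v)$, define
\[
 x(e)=\text{the number of labels $j$ of $e$ with }\pi(u)+j<\pi(v).
\]
The following lemma says that $x/N$ is almost a fractional flow of
value $k$.

\begin{lemma}\label{lem:roots}
All $\pi(v)$ are finite, and $\sum_v|\partial x(v)-Nb(v)|\le2m$.
\end{lemma}

\begin{proof}
Let $U=\{v:P_v\ne0\}$, which is nonempty. Fix $v\in U$ and put
$Q=P_v/p^{\pi(v)}$. This polynomial is nonzero modulo $p$, and we count
its roots modulo $p$.
\begin{itemize}
\item An edge $e=(v,w)$ has $x(e)$ labels $j$ with $\pi(v)+j<\pi(w)$.
Each is a root, since $p^{\pi(v)+j}Q(j)=P_w(j)$ is divisible by
$p^{\pi(v)+j+1}$.
\item An edge $e=(u,v)$ has at least $N-x(e)-1$ labels $j$ with
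$\pi(u)+j>\pi(v)$, as at most one label gives equality. Each is a root,
since $p^{\pi(v)}Q(j)=p^jP_u(j)$ is divisible by $p^{\pi(v)+1}$.
\end{itemize}
We have found at least $\partial x(v)+(N-1)d(v)$ distinct roots. As
$\deg Q\le N(d(v)+b(v))$, it follows that
\begin{equation}\label{eq:vertex}
 \partial x(v)-Nb(v)\le d(v)\qquad\text{for all }v\in U.
\end{equation}

Edges leaving $U$ have $x(e)=N$, and edges entering $U$ have $x(e)=0$.
If $U\ne V$, then summing (\ref{eq:vertex}) over $U$ gives
$(k+1)N-kN\le m$, which is false. Hence $U=V$. The left sides of
(\ref{eq:vertex}) now add up to zero, and the positive ones add up to
at most $m$. So their absolute values add up to at most $2m$.
\qed\end{proof}

\section{Roundings have minimum cost}

A \emph{rounding} of $x$ is a flow $f$ of value $k$ such that $f(e)=0$
whenever $x(e)=0$, and $f(e)=1$ whenever $x(e)=N$.

\begin{lemma}\label{lem:opt}
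Every rounding $f$ of $x$ is a minimum-cost flow of value $k$.
\end{lemma}

\begin{proof}
For $e=(u,v)$, put $r(e)=Mc(e)+\pi(u)-\pi(v)$. If $f(e)=1$, then
$x(e)>0$, so $r(e)<0$ by (\ref{eq:label}). If $f(e)=0$, then $x(e)<N$,
so $r(e)>-mN$ by (\ref{eq:label}). Let $g$ be any flow of value $k$. In
both cases $r(e)(g(e)-f(e))>-mN$. When we sum over the edges, the
potentials cancel because $\partial g=\partial f$, and we get
\[
 M(c(g)-c(f))>-m^2N=-M.
\]
Since costs are integers, $c(g)\ge c(f)$.
\qed\end{proof}

\section{Finding a rounding}

We show that a rounding exists, and find one, by halving $N$
repeatedly.

\begin{lemma}\label{lem:round}
Given $x$, a rounding of $x$ can be found in $O(\log^2m)$ time with
$m^{O(1)}$ processors.
\end{lemma}

\begin{proof}
Write $\delta=\partial x-Nb$. We maintain the conditions $0\le x\le N$
and $\sum_v|\delta(v)|<N$, which hold initially by
Lemma~\ref{lem:roots}. When $N=1$, they say that $x$ is a flow of value
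$k$.

Let $N>1$, and call an edge $e$ odd if $x(e)$ is odd. At each vertex,
pair up the incident odd edges regardless of direction, leaving at most
one unpaired. This links the odd edges into closed and open trails.
Since $N$ is even, the ends of the open trails are the vertices with
odd $\delta(v)$, each occurring once.

Choose a direction for every trail. Add $1$ to $x$ on the edges that it
traverses forwards, and subtract $1$ on the others. This raises
$\delta$ by one at the start of each open trail, lowers it by one at
the finish, and changes it nowhere else. An odd number is nonzero, so
we can direct each open trail to make $|\delta|$ drop at one of its
ends. Then $\sum_v|\delta(v)|$ does not increase, and all values of $x$
are even and between $0$ and $N$. Now halve $x$ and $N$. Both
conditions are preserved, and so are the equalities $x(e)=0$ and
$x(e)=N$. The final $x$ is therefore a rounding of the initial one.

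There are $\log_2N=O(\log m)$ rounds, and each takes $O(\log m)$ time.
Indeed, prefix sums give $\delta$ and the pairing. Pointer jumping, in
both directions along each trail, finds the ends of the open trails and
the lowest-numbered edge of each closed trail. A closed trail takes the
direction of that edge.
\qed\end{proof}

It remains to solve the system (\ref{eq:system}).

\begin{lemma}\label{lem:kernel}
Let $B$ be an integer matrix with more columns than rows, written with
$r$ bits. A nonzero integral solution of $By=0$ with $r^{O(1)}$ bits
can be found in $O(\log^2r)$ time with $r^{O(1)}$ processors.
\end{lemma}

\begin{proof}
The matrix $G=B^TB$, of order $q$ say, is symmetric and has the same
nonzero kernel as $B$. Write its characteristic polynomial as
$\chi(z)=z^hg(z)$ with $g(0)\ne0$. The integer matrix $g(G)$ acts as
$g(0)$ on $\ker G$, and as zero on all other eigenspaces of $G$. Since
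$G$ is diagonalizable, $g(G)$ is nonzero and its columns lie in
$\ker B$. Return a nonzero column.

To compute $\chi$, let $\lambda_1,\dots,\lambda_q$ be the eigenvalues
of $G$, and put $T(z)=\sum_{j=1}^q\mathrm{tr}(G^j)z^j/j$. The identity
$1-\lambda z=\exp(-\sum_{j\ge1}\lambda^jz^j/j)$ gives
\[
 z^q\chi(1/z)=\prod_{i=1}^q(1-\lambda_iz)\equiv
 \sum_{i=0}^q\frac{(-T(z))^i}{i!}\pmod{z^{q+1}}.
\]
All denominators here divide $(q!)^{q+1}$. Thus $T$, $\chi$ and $g(G)$
are obtained in turn from sums of powers with exponents at most $q$,
and the bounds of Section 2 apply.
\qed\end{proof}

\begin{theorem}\label{theo:unit}
In a well-connected network with $m$ edges of capacity one and costs in
$\{0,\dots,C\}$, a minimum-cost flow of value $k$ can be found by a
deterministic CREW PRAM in $O(\log^2(mC))$ time with $(mC)^{O(1)}$
processors.
\end{theorem}

\begin{proof}
By Bertrand's postulate $p=O(m^3C)$, so parallel trial division finds
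$p$. The nonzero entries of the matrix of (\ref{eq:system}) have the
form $j^a$ or $-p^jj^a$, with $j<p$ and $a\le mN$. They have
$(mC)^{O(1)}$ bits. Compute them, and solve the system by
Lemma~\ref{lem:kernel}. Obtain $\pi$ by testing, in parallel, each
coefficient for divisibility by each $p^i$ with $i$ at most the bit
length of the solution. Compute $x$ and round it by
Lemma~\ref{lem:round}. Each of these steps meets the stated bounds, and
the result has minimum cost by Lemma~\ref{lem:opt}.
\qed\end{proof}

\section{Minimum-cost small integral flows in arbitrary networks}

We now return to the setting of \cite{LP12}, where the input is any
directed graph on $n$ vertices, without parallel edges.

\begin{theorem}\label{theo:main}
Given $k$ and a network with $n$ vertices, integral capacities and
costs in $\{0,\dots,C\}$, a deterministic CREW PRAM can find a
minimum-cost flow of value $k$ and its cost, or report that no flow of
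value $k$ exists, in $O(\log^2(kCn))$ time with $(kCn)^{O(1)}$
processors.
\end{theorem}

\begin{proof}
Removing cycles from a flow of value $k$ does not raise its cost, and
leaves at most $k$ units on each edge. So we may replace an edge of
capacity $a$ by $\min(a,k)$ parallel edges of capacity one and the same
cost. Together these edges cost less than $kCn^2$.

Next, add $k+1$ copies of a directed cycle through all the vertices.
Give each of these extra edges capacity one and cost $kCn^2$. The new
network is well connected and has at most $2kn^2$ edges, so
Theorem~\ref{theo:unit} finds a minimum-cost flow $f$ of value $k$ in
it within the stated bounds. Any flow that avoids the extra edges is
cheaper than any flow that uses one. Hence, if $f$ uses an extra edge,
the original network has no flow of value $k$. Otherwise, adding up $f$
over the copies of each original edge gives the required flow.
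\qed\end{proof}

\begin{corollary}\label{cor:poly}
If the flow value and the nonnegative integral costs are bounded by a
polynomial in $n$, then a minimum-cost flow of that value, if there is
one, can be found by a deterministic CREW PRAM in $O(\log^2n)$ time
with $n^{O(1)}$ processors.
\end{corollary}

\section{Final remarks}

In \cite{LP12}, the $RNC^2$ bound for $k=O(\log n)$ is read off from
the PRAM time, and in that sense Corollary~\ref{cor:poly} contains it.
One may instead define $RNC^2$ by circuits of bounded fan-in and depth
$O(\log^2n)$. For polynomially bounded $k$ and $C$, all our steps have
this depth except the pointer jumping in Lemma~\ref{lem:round}. We do
not claim deterministic circuits of this depth. Randomized ones are
obtained as follows.

Suppose that the network of Section 3 has a unique minimum-cost flow
$f$ of value $k$. By Lemmas~\ref{lem:opt} and~\ref{lem:round}, $f$ is
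the only rounding of $x$. Put $y=x-Nf$, delete the edges with $y(e)=0$,
and reverse those with $y(e)<0$. The resulting graph is acyclic, since
flipping $f$ along a directed cycle would give a second rounding. So
$|y|$ is a sum of paths, and by Lemma~\ref{lem:roots} there are at most
$m<N/2$ of them. Hence $f(e)$ is the integer nearest to $x(e)/N$, and
no trails have to be computed.

To make the optimum unique, replace $c(e)$ by $mNc(e)+w(e)$, with
independent uniform $w(e)\in\{1,\dots,N\}$. Every optimum for the new
costs is an optimum for the old ones. The isolation lemma \cite{MVV87}
states that, under such weights $w$, a nonempty family of subsets of an
$m$-element set has a unique lightest member with probability at least
$1-m/N$. Applied to the old optima, it shows that the new optimum is
unique with probability above $1/2$. Running $n$ independent trials,
and keeping the cheapest output that is a flow of value $k$, lowers the
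error to $2^{-n}$.

\end{document}
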